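\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),leftmargin=0.85cm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainresult}[theorem]{Main result}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
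\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}

\title{No free lunch for certified networks\\---\\On accuracy, stability, size and the $\ell^1$ threshold in inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned reconstruction methods promise to recover images from fewer measurements than sparse regularization needs, but they can be unstable and can hallucinate. A common remedy is to use networks whose Lipschitz constant is certified by design. We determine how much of the promise survives this remedy in the standard compressed sensing problem: recovering a random sign vector with $s=N^\theta$ nonzero entries, $0<\theta<1$, from $m$ Gaussian measurements. We show that (i) accurate and stable recovery is possible when $m$ is any positive multiple of $s\log(N/s)$, (ii) above $2s\log(N/s)$, the threshold of $\ell^1$-minimization, it is achieved by certified networks of polynomial size, and (iii) below this threshold, every network with a bounded certified Lipschitz constant that improves on the zero map by a fixed amount has size at least $\exp(m^{1-o(1)})$. This is essentially the size of a lookup table. The lower bound is unconditional. It holds at every depth, for weights that depend arbitrarily on the sampling operator, and for general semidefinite certificates. It follows from a trade-off between accuracy, stability and size that also applies to other image distributions.
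\end{abstract}

\paragraph*{Keywords} Inverse problems, deep learning, certified stability, hallucinations, compressed sensing, no free lunch theorems

\paragraph*{Mathematics Subject Classification (2020):} 94A12, 68T07, 65J22, 68Q17

\section{Introduction}

Much of the appeal of Neural Networks (NNs) in imaging lies in the prospect of taking fewer measurements. A network can be trained for one sampling operator and one family of images, so it may exploit structure that a fixed regularizer ignores. However, trained networks can be highly sensitive to perturbations and can produce plausible but false details \cite{ARPAH}. Gottschling, Antun, Hansen and Adcock \cite{GAHA} traced these failures to the kernel of the sampling operator: a map that recovers two distinct images with almost the same measurements must be unstable. They left open how well learning can balance accuracy against stability, and how far its gains over model-based methods are compatible with the robustness of those methods.

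\subsection{Stability by design}

The obstruction in \cite{GAHA} is geometric. It disappears if $\|x-x'\|\le L\|A(x-x')\|$ for all images $x,x'$ of interest, because Kirszbraun's theorem then provides an exact reconstruction map with Lipschitz constant $L$. To find such a map, one can train within a class of networks whose Lipschitz constant is \emph{certified}, for instance by the spectral norms of the weights \cite{ALG} or by a semidefinite program \cite{LipSDP}. Networks of this kind have recently been shown to approximate every Lipschitz map on a compact set, with no loss in the constant \cite{Goujon,MFS}. One might therefore hope that the kernel is the only obstruction, and that certified networks of reasonable size can reach the sampling rates that the geometry permits.

\subsection{This paper: a sharp threshold for certified networks}

We show that this hope fails in the basic problem of compressed sensing, and we find the exact point at which it fails. The geometry permits stable recovery with an arbitrarily small fraction of the measurements needed by $\ell^1$-minimization. Certified networks of reasonable size cannot save even one percent of them. At the $\ell^1$ threshold, the size required of a certified network jumps from polynomial to essentially exponential.

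\begin{remark}[Stable or certifiably stable?]\label{rem:scope}
Our lower bounds concern maps whose stability has a certificate in the sense of Definition \ref{def:cert}. They do not cover a network that merely happens to have a small Lipschitz constant, or one whose stability is proved by bounding its Jacobian pointwise. Some stability hypothesis is necessary, since lattice reduction recovers integer vectors in polynomial time from a single noiseless measurement \cite{GZlattice}.
\end{remark}

\section{Overview of the paper}

\subsection{Problem outline}

We consider the discrete inverse problem of recovering $x\in\cM_1\subset\R^N$ from $y=Ax+e$, where $A\in\R^{m\times N}$ and $e$ is noise. The image is a random vector $X\in\cM_1$ of unit norm. The accuracy of a reconstruction map $\Psi\colon\R^m\to\R^N$ is measured by
\[
\err(\Psi)=\E_X\|\Psi(AX)-X\|^2 ,
\]
so the zero map has error $1$. Its stability is measured by a certified Lipschitz bound $L$, which guarantees that noise changes the output by at most $L\|e\|$.

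We call $A$ \emph{Gaussian} if its entries are independent $\mathcal N(0,1/m)$ variables, independent of $X$. The matrix is drawn first. The map $\Psi$ may then be chosen with full knowledge of $A$ and of the law of $X$, using unlimited computation.

\subsection{Summary of main results}

The precise statements are in \S\ref{s:main}.

\begin{mainresult}[No free lunch I: small certified networks cannot beat $\ell^1$-minimization -- Theorem \ref{thm:sparse}]
Let $X$ be a normalized random sign vector with $s=N^\theta$ nonzero entries, and let $A$ be Gaussian with $m=Rs\log(N/s)$ rows.
\begin{enumerate}
\item For every $R>0$, a certified network of size $e^{O(m)}$ with $L=O(1)$ has vanishing error.
\item For $R>2$, size $O(N^2)$ suffices.
\item For $R<2$, every certified network of size at most $\exp(m^{1-\delta})$ has error at least $1-o(1)$, even if $L$ is allowed to be a small power of $N$.
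\end{enumerate}
\end{mainresult}

The value $R=2$ is the Donoho--Tanner threshold of $\ell^1$-minimization in this regime \cite{DT,ALMT}. Below it, a small certified network does not even locate a positive fraction of the nonzero entries. Hence, if its output looks like a member of $\cM_1$, that output is typically almost entirely hallucinated.

\begin{mainresult}[No free lunch II: the barrier is not specific to sparsity -- Theorem \ref{thm:prior}]
For Gaussian sampling and an arbitrary image distribution, a lower bound on the size of accurate certified networks follows from bounds on the moments of $\ip{X}{X'}$, where $X'$ is an independent copy of $X$.
\end{mainresult}

\begin{mainresult}[The accuracy-stability-size trade-off -- Theorem \ref{thm:tradeoff}]
Consider any inverse problem in which the image is hidden from polynomials of degree $K$ in the measurements. Then, up to logarithmic factors and an additive term measuring how well it is hidden,
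\[
\text{correlation with the true image}\ \lesssim\ L\cdot\Big(\frac{\log(\text{size})}{K}\Big)^{1/6}.
\]
\end{mainresult}

Depth does not appear in this inequality, although a deep network can be far from any polynomial of low degree.

\subsection{Related work}

\subsubsection{Stability in inverse problems and certified networks}

Further geometric limits on hallucinations are given in \cite{IGHG}, and barriers to \emph{computing} stable and accurate networks in \cite{CAH}. Our lower bounds concern the \emph{existence} of small networks, in problems with no geometric obstruction. Lipschitz decoders for compressed sensing were obtained by extension in \cite{CDPW}.

Universality of spectrally constrained networks is due to Goujon \cite{Goujon} and to Murari, Furuya and Sch\"onlieb \cite{MFS}. Part (i) of Theorem \ref{thm:sparse} is a quantitative instance of it, included to show that our lower bound is nearly tight. Limitations of $\ell^\infty$-constrained networks are studied in \cite{ZJHW}. Hertrich and Loho \cite{HL} used extension complexity to bound the size of monotone networks.

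\subsubsection{The threshold $2s\log(N/s)$}

Gamarnik and Zadik \cite{GZ} conjectured that noisy binary sparse regression is computationally hard below the $\ell^1$ sample size, and gave evidence from the geometry of its solutions. Bandeira et al.\ \cite{FP} found the threshold at which low-degree polynomials can \emph{detect} a sparse binary signal. It approaches $R=2$ as $\theta\to0$, but is smaller for $\theta>0$ and vanishes for $\theta\ge1/2$. They also showed that thresholding gives approximate recovery for $R>2$.

Theorem \ref{thm:sparse} concerns recovery, reaches $R=2$ for every $\theta\in(0,1)$, and applies to networks of unrestricted depth. We know of no earlier unconditional result of this kind. The truncation in its proof follows the conditional second moment method of \cite{RXZ,FP}.

\subsubsection{Semidefinite lower bounds and sources of the proof}

We measure certificates by positive semidefinite rank \cite{GPT}. The use of low-degree squares to bound this rank goes back to Lee, Raghavendra and Steurer \cite{LRS}, and our linear functional is a form of pseudo-calibration \cite{BHKKMP}. The closest technical precedents are \cite{KL,BI}, which use noise operators to prove exponential lower bounds for semidefinite relaxations.

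In particular, the idea of writing a noised positive semidefinite function as a smoothed square plus a small remainder appears in \cite{BI}, on the Boolean cube. Lemma \ref{lem:square} is a Gaussian version, which we prove in full. We need its cost to be nearly linear in the logarithm of the precision. This lets us treat measurements that low-degree polynomials distinguish from pure noise by a nearly exponential margin, and so reach the recovery threshold where detection is easy.

Our network constructions combine the classical ``lurking isometry'' argument of interpolation theory with an averaging device from quantum query complexity \cite{BY}.

\section{Preliminaries}

We write $\|\cdot\|$ for Euclidean and Hilbert--Schmidt norms and $\preceq$ for the semidefinite order. The operations $|u|$ and $u^{\pm}=\max\{\pm u,0\}$ act entrywise. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

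For a nonnegative function $F(\xi,\eta)$, let $\rk F$ be the least $r$ such that
\[
F(\xi,\eta)=\tr\big(P(\xi)Q(\eta)\big)
\]
for Borel maps $P,Q$ into the positive semidefinite $r\times r$ matrices. Taking direct sums shows that $\rk$ is subadditive. It does not increase if $F$ is multiplied by a nonnegative Borel function of one variable, or if a Borel map is substituted for one variable. If $a,a_i,b$ take values in $\R^d$, then
\begin{equation}\label{eq:rank}
\rk\sum_i\ip{a_i(\xi)}{b(\eta)}^2\le d,\qquad \rk\|a(\xi)-b(\eta)\|^2\le d+1 .
\end{equation}
For the first bound take $P=\sum_i a_ia_i^T$ and $Q=bb^T$. The second follows by applying the first to $(1,b)$.

\begin{definition}[Certified maps]\label{def:cert}
A map $\Psi\colon\R^m\to\R^N$ is \emph{$(L,r)$-certified} if
\[
(y,y')\mapsto L^2\|y-y'\|^2-\|\Psi(y)-\Psi(y')\|^2
\]
is nonnegative and has $\rk\le r$. A \emph{normalized network} with \emph{gain} $L$ is a map
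\[
\Psi=L\cdot W_T\circ\sigma_T\circ W_{T-1}\circ\dots\circ\sigma_1\circ W_0 ,
\]
where each $W_t$ is affine and $1$-Lipschitz, and each $\sigma_t$ applies $1$-Lipschitz scalar functions, possibly different ones, to the coordinates. Its \emph{size} is the total dimension of its layers, including input and output. The class $\cC(L,r)$ consists of all $(L,r)$-certified maps and all normalized networks with gain $L$ and size at most $r$.
\end{definition}

Every feedforward network with $1$-Lipschitz scalar activations can be rescaled into this form, with gain equal to the product of the spectral norms of its weights. MaxMin networks \cite{ALG} are included, since MaxMin is $(u,v)\mapsto(u,|v|)$ in rotated coordinates. No computability is required of $P$ and $Q$. The following is proved in Appendix \ref{s:app}.

\begin{proposition}\label{prop:cert}
\leavevmode
\begin{enumerate}
\item A normalized network with gain $L$, size $S$ and piecewise linear activations with at most $q$ pieces is $(L,(2q^2+2)S)$-certified.
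\item For $K\ge1$, any normalized network with gain $L$ and size $S$ is within $L/K$ of an $(L,100S^3K^2)$-certified map, uniformly on $\{\|y\|\le2\}$.
\item Let $\Psi(y)$ and $u\in\R^n$ be affine functions of $(y,h)$, where the Borel map $h=h(y)$ satisfies $h=u^+$. Suppose that, for some $\lambda_j\ge0$,
\[
L^2\|\delta y\|^2-\|\delta\Psi\|^2-\sum_{j}\lambda_j\,\delta h_j(\delta u_j-\delta h_j)
\]
is a positive semidefinite form in the increments $(\delta y,\delta h)$. Then $\Psi$ is $(L,m+3n+1)$-certified.
\end{enumerate}
\end{proposition}

Part (iii) is the neuron-wise certificate of \cite{LipSDP}. As stated, it also covers residual and equilibrium ReLU networks.

Finally, $\gamma$ is the standard Gaussian measure on $\R^m$, and $\|v\|_p$ is the $L^p(\gamma)$ norm of a function with values in a separable Hilbert space. We write $h_\alpha$ for the orthonormal Hermite polynomials and $\Pi_j$ for the projection onto the span of those with $|\alpha|=j$. The Ornstein--Uhlenbeck semigroup is
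\[
T_tv(z)=\E_{g\sim\gamma}\,v\big(e^{-t}z+\sqrt{1-e^{-2t}}\,g\big),\qquad T_t=\sum_je^{-jt}\Pi_j .
\]
We use the standard bound $\gamma(\|z\|>\sqrt m+t)\le e^{-t^2/2}$ without further comment.

\section{Main results}\label{s:main}

\subsection{No free lunch I: small certified networks cannot beat $\ell^1$-minimization}

\begin{theorem}\label{thm:sparse}
Fix $\theta\in(0,1)$ and $R>0$. Let $s=\lfloor N^\theta\rfloor$ and $m=\lceil Rs\log(N/s)\rceil$, and let $A\in\R^{m\times N}$ be Gaussian. Let $X$ be uniform on
\[
\cM_1=\{x\in\{0,\pm s^{-1/2}\}^N:\|x\|=1\}.
\]
There are $C,c>0$, depending only on $\theta$ and $R$, such that the following hold with probability tending to $1$ as $N\to\infty$.
\begin{enumerate}
\item \emph{(Stable recovery is always possible).} There is a normalized network $\Psi$ with gain $e^{1/2+3/R}$ and size at most $e^{Cm}$ such that $\|\Psi(Ax)-x\|\le CN^{-1/2}$ for all $x\in\cM_1$.
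\item \emph{(Above the threshold, small networks succeed).} If $R>2$, there is a normalized network $\Psi$ with gain $\big((\sqrt R+\sqrt2)/(\sqrt R-\sqrt2)\big)^{1/2}$, size at most $CN^2$, and $\err(\Psi)\le(\log N)^{-1/2}$.
\item \emph{(Below the threshold, they recover nothing).} If $R<2$, then simultaneously for all $L,r\ge1$ and all $\Psi\in\cC(L,r)$,
\begin{equation}\label{eq:sparse}
\err(\Psi)\ge1-CL\Delta,\qquad\text{where}\quad \Delta=N^{-c}+\Big(\frac{\log r\,\log^7N}{m}\Big)^{1/6},
\end{equation}
and
\begin{equation}\label{eq:halluc}
\E_X\min\big\{1,\ip{|X|}{|\Psi(AX)|}\big\}\le C\big(L+\|\Psi(0)\|\big)\Delta .
\end{equation}
\end{enumerate}
\end{theorem}

Suppose that $R<2$, $L\le N^{c/2}$ and $\err(\Psi)\le0.99$. For large $N$, \eqref{eq:sparse} forces
\[
\log r\ge \frac{c'm}{L^6\log^7N}.
\]
For bounded $L$, this matches the size in part (i) up to logarithmic factors in the exponent. The upper bounds use only spectral norm constraints, while the lower bound allows arbitrary semidefinite certificates. So a more refined certificate of this type cannot move the threshold.

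Inequality \eqref{eq:halluc} describes the failure. If $x,\hat x\in\cM_1$, then $\ip{|x|}{|\hat x|}$ is the fraction of the nonzero entries of $\hat x$ that lie in the support of $x$. Suppose the right-hand side of \eqref{eq:halluc} tends to zero. Then, outside an event of vanishing probability, any output within $o(1)$ of $\cM_1$ has almost all its features in the wrong places. These are in-distribution hallucinations. By part (i), they are not caused by any ambiguity in the measurements.

\subsection{No free lunch II: the barrier is not specific to sparsity}

\begin{theorem}\label{thm:prior}
Let $X,X'$ be independent copies of a random unit vector in $\R^N$, and let $A\in\R^{m\times N}$ be Gaussian. Let $2\le k\le K\le m$ be integers with $k$ even, and suppose that
\begin{equation}\label{eq:overlap}
\big(\E|\ip X{X'}|^q\big)^{1/q}\le\frac q{12m}\qquad\text{for all integers } k\le q\le2K .
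\end{equation}
With probability at least $1-3e^{-k/4}$, all $L,r\ge1$ and all $\Psi\in\cC(L,r)$ satisfy
\[
\err(\Psi)\ge1-CL\Big(\frac{(\log r+k\log(Nm))\log^7K}{K}\Big)^{1/6}.
\]
\end{theorem}

The loss in sampling rate can be polynomial. For example, let $X=\xi^{\otimes3}$ with $\xi$ uniform on $\{\pm d^{-1/2}\}^d$. There are only $2^d$ images, so $O(d)$ measurements allow recovery with a bounded Lipschitz constant. Khintchine's inequality bounds the left-hand side of \eqref{eq:overlap} by $(3q/d)^{3/2}$. For $d\le m\le d^{3/2-\delta}$ we may therefore take $K\asymp d^3/m^2$ and $k\asymp\log d$. Throughout this range, accurate maps in $\cC(O(1),r)$ need $r\ge\exp(d^{2\delta-o(1)})$.

\subsection{The accuracy-stability-size trade-off}

Both lower bounds follow from a deterministic theorem. Let $\nu$ be a compactly supported Borel measure of mass at most $1$ on pairs $(x,y)\in\R^N\times\R^m$ with $\|x\|\le1$. It represents the law of an image and its measurements, from which an exceptional set may have been removed.

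\begin{definition}[Hidden images]\label{def:hidden}
Let $K\ge2$ be an integer, $k\ge2$ an even integer and $0<\kappa\le1$. The measure $\nu$ is \emph{$(K,k,\kappa)$-hidden} if
\[
\Big|\int p(\sqrt m\,y)\,d\nu\Big|\le e^k\|p\|_2,\qquad
\Big|\int\ip{x^{\otimes k}}{q(\sqrt m\,y)}\,d\nu\Big|\le\kappa^k\|q\|_2
\]
for all polynomials $p\colon\R^m\to\R$ and $q\colon\R^m\to(\R^N)^{\otimes k}$ of degree at most $K$.
\end{definition}

The factor $e^k$ may be very large. In the proof of Theorem \ref{thm:sparse} it is $\exp(m^{1-c'})$ for a small $c'>0$. Thus the measurements need not be hard to distinguish from noise.

\begin{theorem}\label{thm:tradeoff}
Let $\nu$ be $(K,k,\kappa)$-hidden with $K\le m$, and let $\Psi\in\cC(L,r)$ with $L>0$ and $r\ge1$. Set
\[
\ell_0=\log r+k\log(NK/\kappa),\qquad\Delta=\kappa+\Big(\frac{\ell_0\log^7K}{K}\Big)^{1/6}.
\]
\begin{enumerate}
\item \emph{(The output is nearly orthogonal to the image).}
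\[
\int_{\|y\|\le2}|\ip x{\Psi(y)}|\,d\nu\le C\big(L+\|\Psi(0)\|\big)\Delta .
\]
\item \emph{(The error is large).} If $L\ge1$ and $\|x\|=1$ almost everywhere, then
\[
\int\|\Psi(y)-x\|^2\,d\nu\ge\nu(\|y\|\le2)-CL\Delta .
\]
\end{enumerate}
\end{theorem}

The proof constructs a signed ``coupling'' between the true data $(x,y)$ and a second input $y'$. Under this coupling $y'$ is close to $y$, yet no bounded function of $y'$ correlates with $x$. If this were a true coupling, it would rule out every stable and accurate map. It is not, but it is almost nonnegative on every function of small rank. A small certificate therefore cannot tell the difference.

\section{Proofs of the main results}

\subsection{Three lemmas}

For fixed $\rho$, let $\cS(\lambda,M)$ be the set of functions $(T_\lambda B)(T_\lambda B)^T$, where $B$ is a Borel function on $\R^m$ whose values are matrices with $\rho$ rows and countably many columns, and $BB^T\preceq MI$ everywhere.

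\begin{lemma}[Smoothed squares]\label{lem:square}
Let $\tau>0$, let $n\ge1$ be an integer and put $\ell=2^n$. Every Borel function $Q$ into the symmetric $\rho\times\rho$ matrices with $0\preceq Q\preceq I$ satisfies
\[
T_\tau Q=S+E,\qquad S\in\cS\Big(\frac{\tau}{6n^2},e^{22n\ell}\Big),\qquad0\preceq E\preceq4^{-\ell}I .
\]
\end{lemma}

\begin{proof}
For bounded $B$ and $t>0$, put
\[
B^t_\alpha(z)=\E_{g\sim\gamma}\big[B(e^{-t}z+\sqrt{1-e^{-2t}}\,g)\,h_\alpha(g)\big].
\]
Parseval's identity and differentiation of the Gaussian kernel give
\begin{equation}\label{eq:parseval}
T_t(BB^T)=\sum_\alpha B^t_\alpha(B^t_\alpha)^T,\qquad B_\alpha^t=\frac{(e^{2t}-1)^{|\alpha|/2}}{\sqrt{\alpha!}}\,\partial^\alpha T_tB .
\end{equation}
Since $\partial^\alpha T_\lambda=e^{-\lambda|\alpha|}T_\lambda\partial^\alpha$, it follows that
\begin{align}
(T_\lambda B)^t_\alpha&=e^{-\lambda|\alpha|}\,T_\lambda(B^t_\alpha)=\Big(\frac{e^{2t}-1}{e^{2(t+\lambda)}-1}\Big)^{|\alpha|/2}B_\alpha^{t+\lambda},\label{eq:rel1}\\
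B^t_\alpha&=\Big(\frac{1-e^{-2t}}{1-e^{-2(t-\lambda')}}\Big)^{|\alpha|/2}T_{\lambda'}(B_\alpha^{t-\lambda'}),\qquad 0<\lambda'<t.\label{eq:rel2}
\end{align}
By convexity of the exponential, the fraction in \eqref{eq:rel1} is at most $t/(t+\lambda)$, and the one in \eqref{eq:rel2} is at most $t/(t-\lambda')$. The first equality in \eqref{eq:rel1} and \eqref{eq:parseval} show that $T_t$ maps $\cS(\lambda,M)$ into itself: the new factor is the block row $(e^{-\lambda|\alpha|}B^t_\alpha)_\alpha$. Concatenating columns shows that $\cS(\lambda,M)+\cS(\lambda,M')\subset\cS(\lambda,M+M')$.

Call $(u,\lambda,M,\epsilon)$, with $M\ge1\ge\epsilon>0$, \emph{admissible} if every Borel $0\preceq Q\preceq I$ satisfies $T_uQ=S+E$ with $S\in\cS(\lambda,M)$ and $0\preceq E\preceq\epsilon I$. We use three rules.

\emph{Start.} The tuple $(\lambda,\lambda,1,1/4)$ is admissible. Indeed, $G=T_\lambda Q$ satisfies $G=G^2+(G-G^2)$ and $0\preceq G-G^2\preceq I/4$.

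\emph{Repeat.} If $(u,\lambda,M,\epsilon)$ is admissible, then so is $(2u,\lambda,2M,\epsilon^2)$. To see this, apply $T_u$ to the decomposition and decompose $T_u(E/\epsilon)$.

\emph{Smooth.} If $(u,\lambda,M,\epsilon)$ is admissible, $\epsilon\le1/2$ and $t=(2n+2)\lambda$, then so is
\[
\big(u+t,\ 2\lambda,\ (M/\epsilon)^{2+3/n},\ 2\epsilon\big).
\]
Indeed, write $T_uQ=GG^T+E$ with $G=T_\lambda B$, and note that $GG^T\preceq I$. Split the sum $T_t(GG^T)=\sum_\alpha G^t_\alpha(G^t_\alpha)^T$ at $J=(2n+3)\log(M/\epsilon)$. By \eqref{eq:rel1},
\[
\sum_{|\alpha|>J}G^t_\alpha(G^t_\alpha)^T\preceq\Big(1+\frac1{2n+2}\Big)^{-J}T_{t+\lambda}(BB^T)\preceq\epsilon I .
\]
We add this to $T_tE$ to form the new remainder. By \eqref{eq:rel2} with $\lambda'=2\lambda$, the other terms sum to $(T_{2\lambda}B')(T_{2\lambda}B')^T$, where
\[
B'B'^T\preceq(1+1/n)^J\,T_{t-2\lambda}(GG^T)\preceq(M/\epsilon)^{2+3/n}I .
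\]

Now put $\lambda_0=2^{-n}\tau/(6n^2)$. The first two rules give the admissible tuple $(u_0,\lambda_0,M_0,\epsilon_0)=(2\lambda_0,\lambda_0,2,1/16)$. Applying \emph{Smooth} and then \emph{Repeat} gives
\[
u_{i+1}=2\big(u_i+(2n+2)\lambda_i\big),\quad\lambda_{i+1}=2\lambda_i,\quad M_{i+1}=2(M_i/\epsilon_i)^{2+3/n},\quad\epsilon_{i+1}=4\epsilon_i^2 .
\]
Hence $\epsilon_i=4^{-2^i-1}$ and $u_n/\lambda_n=2+n(2n+2)\le6n^2$, so $u_n\le\tau$. The numbers $a_i=2^{-i}\log M_i$ satisfy $a_{i+1}\le(1+\frac3{2n})(a_i+4)$. Therefore $a_n\le e^{3/2}(\log2+4n)\le22n$. Applying $T_{\tau-u_n}$ completes the proof.
\end{proof}

We next use complex hypercontractivity \cite{Weissler,Epperson}: for $p\ge3$ and $\zeta\in\mathbb C$, the operator $\sum_j\zeta^j\Pi_j$ is a contraction on $L^p(\gamma)$ whenever
\begin{equation}\label{eq:weissler}
(p-2)|\operatorname{Im}\zeta|\le\sqrt{p-1}\,(1-|\zeta|^2).
\end{equation}
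The argument below is in the spirit of \cite{MN}.

\begin{lemma}[Polynomial approximation]\label{lem:jackson}
For $0<t\le1$ and an integer $D\ge1$, there is an operator $J_t=\sum_{j<D}c_j\Pi_j$ with real $c_j$ such that
\[
\|(T_t-J_t)v\|_8\le e^{-Dt^3/32}\|v\|_8
\]
for all $v\in L^8(\gamma)$ with values in a separable real Hilbert space.
\end{lemma}

\begin{proof}
Consider the lens
\[
\Omega=\Big\{\zeta:\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|<\frac\pi6\Big\}=\{\zeta:2\sqrt3\,|\operatorname{Im}\zeta|<1-|\zeta|^2\}.
\]
Its closure satisfies \eqref{eq:weissler} with $p=8$. The function $\varphi(\zeta)=(3\zeta+\zeta^3)/(1+3\zeta^2)$ obeys $\frac{1+\varphi}{1-\varphi}=(\frac{1+\zeta}{1-\zeta})^3$. It therefore maps $\Omega$ conformally onto the unit disc, with $\varphi(0)=0$ and $|\varphi|=1$ on $\partial\Omega$. Let $\varpi$ be the harmonic measure of $\Omega$ at $\zeta_0=e^{-t}$, and set
\[
d_j=\varphi(\zeta_0)^D\int_{\partial\Omega}\zeta^j\varphi(\zeta)^{-D}\,d\varpi(\zeta).
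\]
These numbers are real by symmetry. For $j\ge D$ the integrand is holomorphic near $\overline\Omega$, so $d_j=e^{-jt}$. Take $c_j=e^{-jt}-d_j$. On polynomials, $T_t-J_t=\sum_jd_j\Pi_j$ is $\varphi(\zeta_0)^D$ times an average of contractions of $L^8(\gamma)$. Also
\[
1-\varphi(\zeta_0)=\frac{(1-\zeta_0)^3}{1+3\zeta_0^2}\ge\frac{t^3}{32}.
\]
The scalar case follows by density. For $v=(v_i)$, apply it to $\sum_ig_iv_i$ with independent standard normal $g_i$, and average the eighth powers.
\end{proof}

The last lemma is a form of the rescaling in \cite{BDP}.

\begin{lemma}[Rescaling]\label{lem:scale}
If $0\le F\le H$ and $\rk F\le\rho$, then $F=\tr(PQ)$ with positive semidefinite Borel factors of size at most $\rho$ such that $\tr Q\le1$ and $\tr P\le\rho H$.
\end{lemma}

\begin{proof}
We may assume $F\not\equiv0$ and $\rho=\rk F$. By minimality, the ranges of the matrices $P(\xi)$ span $\R^\rho$, and so do those of the $Q(\eta)$. Some finite sum of the $P(\xi)$ is thus positive definite, which shows that $Q$ is bounded. Let $Q_0$ maximize the determinant on the closed convex hull of the $Q(\eta)$. It is positive definite, and first-order optimality gives $\tr(Q_0^{-1}Q(\eta))\le\rho$. Moreover $\tr(P(\xi)Q_0)\le H$. Replace $Q$ by $\rho^{-1}Q_0^{-1/2}QQ_0^{-1/2}$ and $P$ by $\rho Q_0^{1/2}PQ_0^{1/2}$.
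\end{proof}

\subsection{Proof of Theorem \ref{thm:tradeoff}}

\begin{proof}
Part (ii) follows from (i). Indeed, if $\|\Psi(0)\|>2L+2$, then $\|\Psi(y)-x\|\ge1$ whenever $\|y\|\le2$. Otherwise $L+\|\Psi(0)\|\le5L$, and we integrate $\|\Psi(y)-x\|^2\ge1-2|\ip x{\Psi(y)}|$ over $\{\|y\|\le2\}$.

For (i), we may assume that $\Psi$ is $(L,r)$-certified. This is because Proposition \ref{prop:cert}(ii) changes $\ell_0$ by at most a constant factor, and changes $\Psi$ on $\{\|y\|\le2\}$ by at most $L/K\le CL\Delta$. By scaling, we may also assume $L+\|\Psi(0)\|=1$. The integral in (i) is then at most $2$.

\emph{Step 1: parameters.} Let $C_1\ge1$ be an absolute constant, fixed in Step 4. Let $n\ge1$ be least with $\ell:=2^n\ge C_1\ell_0$, and put
\[
\epsilon=e^{-\ell},\qquad\tau=100\,(\ell n^7/K)^{1/3},\qquad\lambda=\frac{\tau}{6n^2},\qquad D=\lfloor K/4\rfloor .
\]
If $\ell>K$, then $\Delta$ is bounded below by an absolute constant and there is nothing to prove. Otherwise $n\le\log_2K$, so $\sqrt\tau\le C\Delta$. It therefore suffices to bound the integral by $C(\kappa+\sqrt\tau)$, assuming $\ell\le K$ and $\tau\le1$. Then $K\ge10^6$, $D\ge K/8$ and $D\lambda^3/32\ge12n\ell$. Lemma \ref{lem:jackson} gives operators $J_\tau$ and $J_\lambda$ with
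\begin{equation}\label{eq:J}
\|T_\tau-J_\tau\|_{8\to8}\le e^{-12n\ell},\qquad\|T_\lambda-J_\lambda\|_{8\to8}\le e^{-12n\ell}.
\end{equation}
If $v$ is a vector-valued polynomial of degree at most $K/2$, then Definition \ref{def:hidden} with $p=\|v\|^2$ gives
\begin{equation}\label{eq:transfer}
\int\|v(\sqrt m\,y)\|\,d\nu\le\Big(\int\|v(\sqrt m\,y)\|^2\,d\nu\Big)^{1/2}\le e^{k/2}\|v\|_4 .
\end{equation}

\emph{Step 2: an almost positive functional.} For a bounded Borel function $F(x,y;z)$, define
\[
\pE F=\int\big[J_\tau F(x,y;\cdot)\big](\sqrt m\,y)\,d\nu(x,y).
\]
The evaluation makes sense because $J_\tau$ produces a polynomial. We claim that
\begin{equation}\label{eq:positive}
0\le F\le H,\quad\rk F\le\rho\qquad\Longrightarrow\qquad\pE F\ge-5\rho^2He^{k/2}\epsilon,
\end{equation}
where the two variables in the definition of rank are $(x,y)$ and $z$.

Write $F=\tr(P(x,y)Q(z))$ as in Lemma \ref{lem:scale}. Lemma \ref{lem:square} gives $T_\tau Q=GG^T+E$ with $G=T_\lambda B$ and, pointwise,
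\[
\|B\|\le\sqrt\rho\,e^{11n\ell},\qquad\|G\|^2\le\tr T_\tau Q\le1,\qquad\|E\|\le\sqrt\rho\,\epsilon .
\]
By \eqref{eq:J}, the polynomial $V=J_\lambda B$ satisfies $\|V-G\|_8\le\sqrt\rho\,\epsilon$. H\"older's inequality gives $\|VV^T-GG^T\|_4\le3\rho\epsilon$, and so
\[
\|J_\tau Q-VV^T\|_4\le5\rho\epsilon .
\]
This difference is a polynomial of degree at most $2D\le K/2$. Since $\tr(PVV^T)\ge0$ and $\|P\|\le\rho H$, the claim follows from \eqref{eq:transfer}.

\emph{Step 3: a test function of small rank.} Let $y'=y'(z)$ be the projection of $z/\sqrt m$ onto the ball of radius $5$, and let $f(z)=\Psi(y')$. Then $\|f\|\le5$. Choose $\tilde x=\pm x$ so that $\ip{\tilde x}{\Psi(y)}=|\ip x{\Psi(y)}|$. Put $a=\sqrt\tau$ and $\xi=\ip{\tilde x}{f(z)}/(5\kappa)$, and let $\chi$ be the indicator of $\{\|y\|\le2\}$. Define
\[
F=F_1+5\kappa\,\xi^k,\qquad F_1=\chi\cdot\Big(\frac{L^2\|y-y'\|^2}{2a}+\frac a2+5\kappa-|\ip x{\Psi(y)}|\Big).
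\]
Where $\chi=0$, $F$ is a multiple of the square of $\xi^{k/2}$. Where $\chi=1$, expanding the square below shows that, with $\delta=\Psi(y)-\Psi(y')$,
\[
F=\frac{L^2\|y-y'\|^2-\|\delta\|^2}{2a}+\frac{\|\delta-a\tilde x\|^2}{2a}+\frac a2(1-\|x\|^2)+5\kappa(1-\xi+\xi^k).
\]
The first three terms have rank at most $r$, $N+1$ and $1$. The polynomial $1-\xi+\xi^k$ is nonnegative on $\R$, so it is a sum of two squares of polynomials of degree at most $k/2$. Any polynomial of that degree in $\ip{\tilde x}{f}$ is an inner product of a function of $\tilde x$ and a function of $f$, in dimension at most $(N+1)^{k/2}$. By \eqref{eq:rank},
\[
\rk F\le r+N+2+3(N+1)^{k/2}\le e^{C\ell_0}.
\]
Since $1/a\le K$ and $|\xi|\le1/\kappa$, we also have $0\le F\le e^{C\ell_0}$. Hence \eqref{eq:positive} gives
\begin{equation}\label{eq:lower}
\pE F\ge-e^{C\ell_0}\epsilon .
\end{equation}

\emph{Step 4: evaluating the functional.} As $k$ is even, $\tilde x^{\otimes k}=x^{\otimes k}$. Definition \ref{def:hidden} and \eqref{eq:J} give
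\begin{equation}\label{eq:xi}
\pE\,\xi^k=(5\kappa)^{-k}\int\ip{x^{\otimes k}}{J_\tau(f^{\otimes k})(\sqrt m\,y)}\,d\nu\le5^{-k}\|J_\tau(f^{\otimes k})\|_2\le2 .
\end{equation}
Next let $v=(1,y',\|y'\|^2)$ and $v_0=(1,z/\sqrt m,\|z\|^2/m)$. Then $F_1=\ip{u(x,y)}{v(z)}$ with $\|u\|\le CK$. The functions $v$ and $v_0$ have $L^8$ norm at most $C$ and agree outside a set of measure $e^{-8m}$. Since $\ell\le m$, it follows that
\[
\|J_\tau v-T_\tau v_0\|_4\le\epsilon\|v\|_8+\|v-v_0\|_4\le C\epsilon .
\]
Both terms on the left are polynomials. By \eqref{eq:transfer}, replacing $J_\tau v$ by $T_\tau v_0$ changes $\pE F_1$ by at most $e^{C\ell_0}\epsilon$. Now
\[
T_\tau v_0(\sqrt m\,y)=\big(1,\ e^{-\tau}y,\ e^{-2\tau}\|y\|^2+1-e^{-2\tau}\big).
\]
The replacement thus turns $\|y-y'\|^2$ into $(1-e^{-\tau})^2\|y\|^2+1-e^{-2\tau}$, which is at most $6\tau$ for $\|y\|\le2$. Using $L\le1$, we obtain
\[
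\pE F_1\le\tfrac72\sqrt\tau+5\kappa-\int\chi\,|\ip x{\Psi(y)}|\,d\nu+e^{C\ell_0}\epsilon .
\]
Together with \eqref{eq:lower} and \eqref{eq:xi}, this yields
\[
\int\chi\,|\ip x{\Psi(y)}|\,d\nu\le\tfrac72\sqrt\tau+15\kappa+e^{C\ell_0}\epsilon .
\]
The constant $C$ in this exponent does not depend on $C_1$. With $C_1=C+1$, the last term is at most $e^{-\ell_0}\le\kappa$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:prior} and Theorem \ref{thm:sparse}(iii)}

Write $G=\sqrt m\,A$. Let $\bar x$ stand for either $x$ or $|x|$, and let $w(G,x)\in\{0,1\}$. For fixed $A$, let $\nu$ be the law of $(\bar X,AX)$ restricted to the event $w(G,X)=1$. Put
\[
\Gamma_j=\sum_{|\alpha|\le K}\big\|\E_X\big[w(G,X)\,h_\alpha(GX)\,\bar X^{\otimes j}\big]\big\|^2,\qquad j\in\{0,k\}.
\]
By the Cauchy--Schwarz inequality, $\nu$ is $(K,k,\kappa)$-hidden if $\Gamma_0\le e^{2k}$ and $\Gamma_k\le\kappa^{2k}$. Expanding the square gives
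\begin{equation}\label{eq:second}
\E_G\Gamma_j=\E_{X,X'}\big[\ip{\bar X}{\bar X'}^j\,W(X,X')\big],
\end{equation}
where
\[
W(x,x')=\sum_{|\alpha|\le K}\E_G\big[w(G,x)w(G,x')h_\alpha(Gx)h_\alpha(Gx')\big].
\]

\begin{proof}[Proof of Theorem \ref{thm:prior}]
We may assume $ek\le m$, since otherwise the bound is trivial. Take $\bar x=x$ and $w\equiv1$. For unit vectors, $\E_G[h_\alpha(Gx)h_\alpha(Gx')]=\ip x{x'}^{|\alpha|}$. For $i\le m$ there are at most $(2m)^i/i!$ indices with $|\alpha|=i$. By \eqref{eq:overlap} and monotonicity of moments,
\[
\E\Gamma_0\le\sum_{i\le k}\frac{(k/6)^i}{i!}+\sum_{i>k}\frac{(i/6)^i}{i!}\le e^{k/6}+1\le e^k .
\]
Using $(i+k)^i/i!\le e^{i+k}$ and $(1+i/k)^k\le2^ke^{i/2}$, we also get
\[
\E\Gamma_k\le\sum_{i\le K}\frac{(2m)^i}{i!}\Big(\frac{i+k}{12m}\Big)^{i+k}\le\Big(\frac{ek}{6m}\Big)^k\sum_{i\ge0}\Big(\frac{e^{3/2}}6\Big)^i\le\Big(\frac km\Big)^k .
\]
Finally, $\E_A\PP_X(\|AX\|>2)\le e^{-m/2}$. By Markov's inequality, with probability at least $1-2e^{-k}-e^{-m/4}$, the measure $\nu$ is $(K,k,\sqrt{ek/m})$-hidden and $\nu(\|y\|\le2)\ge1-e^{-m/4}$. Apply Theorem \ref{thm:tradeoff}(ii). The terms $\sqrt{ek/m}$ and $e^{-m/4}$ are absorbed into the stated bound because $k\le K\le m$.
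\end{proof}

For sparse vectors this computation loses a constant factor, because rare matrices dominate the second moment. The weight $w$ removes them.

\begin{proof}[Proof of Theorem \ref{thm:sparse}(iii)]
Here constants may depend on $\theta$ and $R$, and $N$ is large. Take $\bar x=|x|$.

\emph{Step 1: parameters.} Since $R<2$, we can fix $\beta\in(1/2,1/R)$ and then $a\in(0,1/2)$ with $\frac{1+a}{2(1-a)}<\beta$. Choose $c_0>0$ such that
\begin{equation}\label{eq:c0}
a\Big(\beta-\frac{1+a}{2(1-a)}\Big)\ge2c_0,\qquad s\log(N/s)\ge(\beta+2c_0)m .
\end{equation}
Let $\omega_0=N^{-c_1}$, where $c_1\in(0,\theta/2)$ is so small that $s\log(e/\omega_0)\le c_0m$. Then
\begin{equation}\label{eq:binom}
\binom s{\omega s}\le(e/\omega)^{\omega s}\le e^{c_0m\omega}\qquad\text{whenever }\omega\ge\omega_0\text{ and }\omega s\in\{1,\dots,s\}.
\end{equation}
Let $k$ be the least even integer with $k\ge2m\omega_0$. Then $k\ge N^{\theta/2}$ and $k\log(1/\omega_0)=o(m)$. Let $K=\lfloor c_2m\rfloor$, where $c_2\in(0,1)$ is so small that $\binom{m+K}K\le e^{am/4}$.

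\emph{Step 2: the weight.} Fix $x\in\cM_1$ and $I\subsetneq\supp x$, and put $\omega=|I|/s$. Given the columns $G_I$, the vector $Gx$ has law $\mathcal N(G_Ix_I,(1-\omega)\mathrm{Id})$. Let $\phi_{x,I}$ be the density of this law with respect to $\gamma$.

Each coordinate contributes $-\frac12\log(1-\omega)+\frac12(\xi_1^2-\xi_2^2)$ to $\log\phi_{x,I}(Gx)$, where $\xi_1,\xi_2$ are standard normal with correlation $\sqrt{1-\omega}$. The variables $\xi_1\pm\xi_2$ are independent, so $\frac12(\xi_1^2-\xi_2^2)$ is distributed as $\sqrt\omega\,gg'$ with independent standard normal $g,g'$. Hence
\begin{equation}\label{eq:mgf}
\E_G\,\phi_{x,I}(Gx)^t=(1-\omega)^{-tm/2}(1-t^2\omega)^{-m/2},\qquad0\le t\le1 .
\end{equation}
For $\omega\le a$, Markov's inequality with $t=a$ and \eqref{eq:c0} give
\[
\PP_G\big(\phi_{x,I}(Gx)>e^{\beta m\omega}\big)\le e^{-2c_0m\omega}.
\]
Set $w(G,x)=1$ if $\phi_{x,I}(Gx)\le e^{\beta m|I|/s}$ for all $I\subset\supp x$ with $\omega_0\le|I|/s\le a$, and $w(G,x)=0$ otherwise. This weight depends only on the columns of $G$ in $\supp x$. By \eqref{eq:binom},
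\begin{equation}\label{eq:bad}
\PP_G(w(G,x)=0)\le se^{-c_0m\omega_0}.
\end{equation}

\emph{Step 3: pairs of images.} Let $I=\supp x\cap\supp x'$, so that $\omega:=|I|/s=\ip{|x|}{|x'|}$. We claim that
\begin{equation}\label{eq:W}
|W(x,x')|\le\begin{cases}e^{2m\omega_0},&\omega<\omega_0,\\ e^{\beta m\omega},&\omega_0\le\omega\le a,\\ e^{am/4},&\omega>a.\end{cases}
\end{equation}
The last case holds because $W$ has $\binom{m+K}K$ terms, each of modulus at most $1$.

For the other two, condition on $G_I$. The pairs $(w(G,x),Gx)$ and $(w(G,x'),Gx')$ are then independent. Let $\psi$ be the $\gamma$-density of the conditional law of $Gx$ restricted to the event $w(G,x)=1$, and define $\psi'$ in the same way. Bessel's inequality gives
\[
|W(x,x')|=\Big|\E_{G_I}\sum_{|\alpha|\le K}\Big(\int\psi h_\alpha\,d\gamma\Big)\Big(\int\psi'h_\alpha\,d\gamma\Big)\Big|\le\big(\E\|\psi\|_2^2\;\E\|\psi'\|_2^2\big)^{1/2}.
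\]
We always have $0\le\psi\le\phi_{x,I}$. By \eqref{eq:mgf} with $t=1$,
\[
\E\|\psi\|_2^2\le\E\,\phi_{x,I}(Gx)=(1-\omega)^{-m},
\]
which proves the first case. If $\omega_0\le\omega\le a$, then $\psi$ vanishes wherever $\phi_{x,I}>e^{\beta m\omega}$. Hence $\psi\le e^{\beta m\omega}$, and since $\int\psi\,d\gamma\le1$ we get $\|\psi\|_2^2\le e^{\beta m\omega}$. This proves \eqref{eq:W}.

\emph{Step 4: conclusion.} Let $\omega\ge\omega_0$ with $\omega s$ an integer. A union bound, \eqref{eq:c0} and \eqref{eq:binom} give
\[
\PP\big(\ip{|X|}{|X'|}\ge\omega\big)\le\binom s{\omega s}\Big(\frac sN\Big)^{\omega s}\le e^{-(\beta+c_0)m\omega}.
\]
Inserting this and \eqref{eq:W} into \eqref{eq:second}, and using $\beta>1/2$, we obtain
\[
\E\Gamma_j\le\omega_0^j\,e^{k}+s\sup_{\omega>0}\omega^je^{-c_0m\omega}+e^{-am/4}.
\]
Now $s\le e^k$, $k\le3m\omega_0$ and $e^{-am/4}\le\omega_0^k$. For $j=k$ the supremum equals $(k/(ec_0m))^k$. Therefore $\E\Gamma_0\le3e^k$ and $\E\Gamma_k\le(C\omega_0)^k$. By Markov's inequality and \eqref{eq:bad}, with probability tending to $1$, the measure $\nu$ is $(K,k,\kappa)$-hidden with $\kappa=\sqrt{eC\omega_0}$, and $\nu(\|y\|\le2)\ge1-1/N$. This event does not depend on $\Psi$.

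If $\Psi\in\cC(L,r)$, then $|\Psi|\in\cC(L,r+2N)$. For a network, append one layer. For a certified map, use the identity
\begin{equation}\label{eq:abs}
\|u-u'\|^2-\big\||u|-|u'|\big\|^2=4\ip{u^+}{u'^-}+4\ip{u^-}{u'^+}.
\end{equation}
Apply Theorem \ref{thm:tradeoff} to $|\Psi|$. Here $\ell_0\le\log r+CmN^{-c_1}\log N$ and $K\asymp m$. Part (i) gives \eqref{eq:halluc} with $c=c_1/7$. Part (ii) gives \eqref{eq:sparse}, because $\|\Psi(y)-x\|\ge\big\||\Psi(y)|-|x|\big\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sparse}(i) and (ii)}

\begin{lemma}[From identities to networks]\label{lem:realize}
Let $y_i\in\R^m$, $z_i\in\R^N$, $u_i\in\R^n$ and $d_i\in\R^m$ be finite families such that, for all $i,j$,
\[
\|y_i-y_j\|^2=\|z_i-z_j\|^2+\|d_i-d_j\|^2+4\ip{u_i^+}{u_j^-}+4\ip{u_i^-}{u_j^+}.
\]
For every integer $T\ge1$ there is a normalized network $\Phi$ with gain $1$ and size at most $CT(m+N+n)$ such that $\|\Phi(y_i)-z_i\|\le\|u_i\|/\sqrt T$ for all $i$.
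\end{lemma}

\begin{proof}
By \eqref{eq:abs}, the families $(y_i,|u_i|)$ and $(z_i,u_i,d_i)$ have the same pairwise distances. They are therefore related by an isometry of their affine hulls. Composing with orthogonal projections gives a $1$-Lipschitz affine map $W$ with $W(y_i,|u_i|)=(z_i,u_i)$. Define
\[
u^0=0,\qquad(z^t,u^t)=W(y,|u^{t-1}|),\qquad\Phi(y)=\frac1T\sum_{t=1}^Tz^t .
\]
For $y=y_i$ we have $\|z^t-z_i\|^2+\|u^t-u_i\|^2\le\|u^{t-1}-u_i\|^2$. Summing over $t$ and using convexity gives the error bound.

To write $\Phi$ as a normalized network, let the state after $t$ steps be
\[
T^{-1/2}\Big(\sqrt{T-t}\;y,\ \ t^{-1/2}\sum_{j\le t}z^j,\ \ u^t\Big).
\]
It starts at $(y,0,0)$, and its middle block at $t=T$ is $\Phi(y)$. Step $t$ takes the absolute value of the third block and then applies three $1$-Lipschitz affine maps. The first splits the first block $p$ isometrically into $(T-t+1)^{-1/2}(\sqrt{T-t}\,p,\ p)$, whose second part is $y/\sqrt T$. The second applies $v\mapsto W(\sqrt T v)/\sqrt T$ to this part and the third block, producing $(z^t,u^t)/\sqrt T$. The third merges the middle block $q$ with $z^t/\sqrt T$ into $\sqrt{1-1/t}\;q+t^{-1/2}z^t/\sqrt T$.
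\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}(i)]
Let $L=e^{1/2+3/R}$. For fixed $h\ne0$, the chi-squared lower tail gives
\[
\PP(L\|Ah\|\le\|h\|)\le(e/L^2)^{m/2}\le(s/N)^{3s}.
\]
Also $|\cM_1|\le(2eN/s)^s$. With probability tending to $1$, we therefore have $\|A\|^2\le2N$ and
\[
S(x,x'):=\|A(x-x')\|^2-L^{-2}\|x-x'\|^2\in[0,8N]\qquad\text{for all }x,x'\in\cM_1 .
\]
Define $u_x\in\R^{\cM_1}$ by $u_x(x)=1$ and $u_x(x')=-S(x,x')/8$ for $x'\ne x$. Lemma \ref{lem:realize} applies with $y_x=Ax$, $z_x=x/L$ and $d_x=0$, and $\|u_x\|^2\le|\cM_1|N^2$. Take $T=|\cM_1|N^3$ and $\Psi=L\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}(ii)]
Put $a=(\sqrt R-\sqrt2)/(\sqrt R+\sqrt2)$ and $\mu=(1-a)/\sqrt s$. For $y=Ax$, let $z$ minimize the elastic net functional
\[
\tfrac12\|Az-2y\|^2+\tfrac a2\|z\|^2+\mu\|z\|_{\ell^1}.
\]
Then $w:=A^T(2y-Az)-az$ belongs to $\mu\,\partial\|z\|_{\ell^1}$.

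\emph{Accuracy.} Write $A^TAx-ax=w_0+e$, where $w_0$ is the nearest point of $\mu\,\partial\|x\|_{\ell^1}$. With $h=z-x$, we have $w-w_0=e-A^TAh-ah$. Monotonicity of the subdifferential gives $\ip{w-w_0}h\ge0$, and so $\|h\|\le\|e\|/a$.

On $\supp x$ we have $e=A^TAx-x$, and these entries contribute $(s+1)/m$ to $\E_A\|e\|^2$. For $i\notin\supp x$, $|e_i|$ is distributed as $(\|Ax\||g|/\sqrt m-\mu)^+$ with an independent standard normal $g$. Now $\E[((|g|-t)^+)^2]\le e^{-t^2/2}$ for $t\ge0$, and our choice of $a$ gives
\[
\frac{\mu^2m}{2(1+a)^2}=\frac m{Rs}\ge\log(N/s).
\]
Separating the event $\|Ax\|>1+a$, we get $\E e_i^2\le s/(mN)+2e^{-a^2m/4}$. Hence $\E\|z-x\|^2=O(1/\log N)$.

\emph{Realization.} For two images, the definition of $w$ gives
\[
\|y-y'\|^2=a\|z-z'\|^2+\|(y-Az)-(y'-Az')\|^2+\ip{w-w'}{z-z'}.
\]
Put $p=(z^+,z^-)$ and $q=(\mu\mathbf 1-w,\ \mu\mathbf 1+w)$. These vectors in $\R^{2N}$ are nonnegative and have disjoint supports. With $u=(p-q)/2$, it follows that
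\[
\ip{w-w'}{z-z'}=-\ip{q-q'}{p-p'}=4\ip{u^+}{u'^-}+4\ip{u^-}{u'^+}.
\]
So Lemma \ref{lem:realize} applies to the families $y$, $\sqrt a\,z$, $u$ and $y-Az$, indexed by $x\in\cM_1$. Take $T=N$ and $\Psi=a^{-1/2}\Phi$. The size is $O(N^2)$, and
\[
\|\Psi(Ax)-z\|^2\le\frac{\|u\|^2}{aN}\le\frac{\|z\|^2+8N/s}{4aN}.
\]
Therefore $\E_A\err(\Psi)=O(1/\log N)$, and Markov's inequality completes the proof.
\end{proof}

\section{Conclusions and prospects}

\subsection{A second obstruction}

The kernel of the sampling operator decides whether an accurate and stable reconstruction map exists. We have shown that it does not decide whether such a map can be realized by a certified network of reasonable size. For sparse recovery from Gaussian measurements, this second question has a sharp answer, and the answer is the threshold of $\ell^1$-minimization. More depth, more data and better training do not move it.

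This does not mean that learning is useless. A distribution with more structure than sparsity may need fewer measurements. Theorem \ref{thm:prior} gives a way to test how far certified networks can exploit such structure.

\subsection{Open problems}

Our sharp threshold is proved for real Gaussian matrices and polynomial sparsity. Theorem \ref{thm:tradeoff} assumes nothing about $A$, so the corresponding lower bound for subsampled Fourier or Radon transforms would follow from verifying Definition \ref{def:hidden}. We have not done this. When $s$ is proportional to $N$, partial recovery is always possible, and we do not know the best error of small certified networks. Finally, Remark \ref{rem:scope} leaves open whether proofs of stability based on the Jacobian can escape the barrier.

\appendix
\section{Proof of Proposition \ref{prop:cert}}\label{s:app}

\begin{proof}
(i) The function in Definition \ref{def:cert} is $L^2$ times the telescoping sum, over all layers, of the decrease in squared distance. An affine layer on $\R^d$ with linear part $W$ contributes $\|(I-W^TW)^{1/2}(v-v')\|^2$, which has rank at most $d+1\le2d$.

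For a scalar activation $\sigma$, let $c_i$ be the projection of $\R$ onto its $i$th interval of linearity, numbered from left to right. Let $s_i\in[-1,1]$ be the slope there. Up to additive constants, $u=\sum_ic_i(u)$ and $\sigma(u)=\sum_is_ic_i(u)$. Hence
\[
(u-u')^2-(\sigma(u)-\sigma(u'))^2=\sum_{i,j}(1-s_is_j)\big(c_i(u)-c_i(u')\big)\big(c_j(u)-c_j(u')\big).
\]
The diagonal terms have rank at most $2$. For $i<j$, put $p=\max c_i-c_i$ and $\tilde p=c_j-\min c_j$. These functions are nonnegative and $p\tilde p=0$. The product of the two increments is therefore $p(u)\tilde p(u')+\tilde p(u)p(u')$, which also has rank at most $2$. Each neuron thus contributes at most $2q^2$.

(ii) Replace the activations one layer at a time, starting from the input. On $\{\|y\|\le2\}$, each pre-activation ranges over an interval of length at most $4$. Replace its activation by the linear interpolant on a grid of mesh at most $1/(SK)$ in that interval, extended by constants. The new activation is $1$-Lipschitz, has at most $4SK+3\le7SK$ pieces, and differs from the old one by at most $1/(SK)$ on the interval. All later layers are $1$-Lipschitz, so the output changes by at most $L/K$ in total. Now apply (i).

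(iii) By \eqref{eq:rank}, the positive semidefinite form has rank at most $m+n+1$ as a function of $(y,y')$. Each term $\delta h_j(\delta u_j-\delta h_j)=u_j^+u_j'^-+u_j^-u_j'^+$ has rank at most $2$. Adding these terms proves the claim.
\end{proof}

\end{document}
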